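# A Direct Proof of Global Convergence for an Inexact Newton Method for Monotone Equations

Claude

*Autonomous unpublished manuscript*

**Abstract** Solodov and Svaiter proved that their inexact Newton method with hyperplane projections converges to a solution of any solvable system of continuous monotone equations in $\Re^n$, provided its matrices, regularization parameters and error tolerances obey certain bounds. We give a short, self-contained proof of this theorem under the original hypotheses. The usual proof argues by contradiction, shows that the stepsizes vanish, and passes to the limit in the rejected linesearch tests. Ours follows a single number, the threshold of the linesearch test. Whenever this threshold exceeds a fixed level, the iterate moves at least a fixed distance, which can happen only finitely often. We also give a short proof of the accompanying superlinear rate theorem, which assumes a locally Lipschitz Jacobian, nonsingular at the solution, and suitably vanishing parameters.

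**Key Words** monotone equations, inexact Newton method, hyperplane projection, linesearch, global convergence, superlinear convergence.

## 1 INTRODUCTION

This note concerns the system of equations

$$F(x)=0, \tag{1.1}$$

where the continuous map $F:\Re^n\to\Re^n$ satisfies the monotonicity condition

$$\langle F(x)-F(y),x-y\rangle\ge 0\quad\text{for all } x,y\in\Re^n .$$

We assume throughout that (1.1) has a solution.

Solodov and Svaiter [6] introduced a method for (1.1) whose iteration has three steps. A regularized Newton equation is solved approximately, a linesearch along the resulting direction finds a hyperplane between the iterate and the solutions, and the iterate is projected onto that hyperplane. Their main result [6, Theorem 2.1] states that, under bounds on the parameters, the whole sequence converges to a solution. The map need not be differentiable or Lipschitz continuous, and the solution set may be unbounded. The same scheme underlies many later methods; see [1, 3] for general frameworks.

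It is easy to see that the distance to each solution is nonincreasing, and that the displacements $\|x^{k+1}-x^k\|$ tend to zero. The difficulty is to deduce that the residuals $F(x^k)$ become small, since short displacements might be caused by short linesearch steps. For Lipschitz continuous $F$, an explicit estimate of the stepsize settles this (see, for example, [2, Theorem 2]). Under continuity alone, the proof in [6] distinguishes two cases and excludes the case $\liminf_k\|F(x^k)\|>0$ as follows:

- It bounds the regularization parameters and the directions away from zero, and deduces that the stepsizes tend to zero.
- It takes the last rejected trial step of each linesearch, and extracts a subsequence along which the iterates, directions, regularization parameters and tolerances all converge.
- It passes to the limit both in the rejected test and in the Newton equation, and obtains two incompatible inequalities.

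A separate argument by contradiction shows that each linesearch is finite. The shortest later proofs without Lipschitz continuity that we know, [2, Theorem 1] and [3, Theorem 4.1], treat derivative-free variants. They too rely on vanishing stepsizes, rejected trial steps and limiting directions.

The proof below dispenses with these three stages. Write the linesearch test for a trial step $t$ as $-\langle F(x^k+td^k),d^k\rangle\ge\lambda q_k$, where $\lambda<1$. At $t=0$ the test holds with a margin of at least $(1-\lambda)q_k$, so the linesearch is finite. For the same reason, and by uniform continuity, one fixed trial step passes the test at every iteration with $q_k\ge\varepsilon$. Each such iteration moves the iterate at least a fixed distance, so there are only finitely many of them. Thus $q_k\to0$. This is enough, because $q_k$ dominates a multiple of $\|F(x^k)\|^3$.

We also shorten the proof of the local result [6, Theorem 2.2]. The original introduces an auxiliary exact Newton point, splits the error into three terms, and estimates an angle. Here one error vector controls both the acceptance of the unit step and the rate.

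The algorithm and both theorems are due to Solodov and Svaiter. So are the elementary estimates for a single iteration, which we prove again, and the use of the standard Fejér argument to conclude. Uniform continuity is a classical tool for stepsize rules in minimization [4, Section 14.2]. A related compactness argument, on sets away from the solutions, is used for an anchored extragradient method in [7, Section 4]. In the local proof, the comparison point $x^k-\mu_k^{-1}F(y^k)$ is the extragradient point of [5], and estimating a distance by a residual is the principle behind the error bound analyses [8, 9]. Our contribution is the shorter route to the two theorems. No result from these references is used in the proofs.

## 2 THE METHOD AND ITS CONVERGENCE

We first recall the method of [6], giving the name $q_k$ to the quantity in its linesearch test. A matrix $G$ is called positive semidefinite if $\langle Gz,z\rangle\ge0$ for all $z$; symmetry is not required.

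**Algorithm 2.1** [6] *The data are $x^0\in\Re^n$ and $\beta,\lambda\in(0,1)$. For $k=0,1,\dots$ perform the following steps.*

**Inexact Newton step.** *Select a positive semidefinite $G_k$ and numbers $\mu_k>0$, $\rho_k\in[0,1)$. Find $d^k$ with*

$$F(x^k)+(G_k+\mu_kI)d^k+e^k=0,\qquad \|e^k\|\le\rho_k\mu_k\|d^k\|. \tag{2.1}$$

*If $d^k=0$, terminate.*

**Linesearch step.** *Put $q_k:=(1-\rho_k)\mu_k\|d^k\|^2$. Let $m_k$ be the least integer $m\ge0$ for which*

$$-\langle F(x^k+\beta^md^k),d^k\rangle\ge\lambda q_k, \tag{2.2}$$

*and put $\alpha_k:=\beta^{m_k}$ and $y^k:=x^k+\alpha_kd^k$.*

**Projection step.** *Put*

$$x^{k+1}:=x^k-\frac{\langle F(y^k),x^k-y^k\rangle}{\|F(y^k)\|^2}F(y^k). \tag{2.3}$$

We need two properties of the projection step, and both come from one orthogonality relation. The first is [6, Lemma 2.1]. The second is used only for the local rate.

**Lemma 2.1** *Let $F$ be monotone, let $\langle F(y),x-y\rangle>0$, and put $x^+:=x-\tau F(y)$ with $\tau:=\langle F(y),x-y\rangle/\|F(y)\|^2$. Then for every solution $\bar x$ of (1.1) and every $t\in\Re$,*

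$$\|x^+-\bar x\|^2\le\|x-\bar x\|^2-\|x^+-x\|^2, \tag{2.4}$$

$$\|x^+-y\|\le\|x-tF(y)-y\|. \tag{2.5}$$

**Proof.** The choice of $\tau$ gives $\langle F(y),x^+-y\rangle=0$. Hence, by monotonicity,

$$\langle x-x^+,x^+-\bar x\rangle=\tau\langle F(y),y-\bar x\rangle\ge0,$$

and (2.4) follows on expanding $\|(x-x^+)+(x^+-\bar x)\|^2$. Inequality (2.5) holds because $x-tF(y)-y$ is the sum of the orthogonal vectors $x^+-y$ and $(\tau-t)F(y)$. ∎

Here is the main theorem of [6].

**Theorem 2.1** *Let $F$ be continuous and monotone, and let (1.1) have a solution.*

*(a) Algorithm 2.1 is well defined, and its iterates satisfy*

$$\|x^{k+1}-\bar x\|^2\le\|x^k-\bar x\|^2-\|x^{k+1}-x^k\|^2 \tag{2.6}$$

*for every solution $\bar x$. The sequence $\{x^k\}$ is bounded. Either it terminates at a solution, or it is infinite and $\|x^{k+1}-x^k\|\to0$.*

*(b) Let the sequence be infinite, with $\limsup_k\rho_k<1$. Assume that, for some positive constants $C_1,C_2,C_3$, we have $\|G_k\|\le C_1$ for all $k$ and $C_3\|F(x^k)\|\le\mu_k\le C_2$ for all large $k$. Then $\{x^k\}$ converges to a solution of (1.1).*

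**Proof.** (a) The matrix $G_k+\mu_kI$ is nonsingular, so (2.1) can be satisfied. If $d^k=0$, then $e^k=0$ and $F(x^k)=0$. Let $d^k\ne0$. Taking the inner product of (2.1) with $d^k$ gives

$$-\langle F(x^k),d^k\rangle\ge\mu_k\|d^k\|^2-\|e^k\|\|d^k\|\ge q_k>0. \tag{2.7}$$

Therefore $m$ passes the test (2.2) whenever

$$\langle F(x^k+\beta^md^k)-F(x^k),d^k\rangle\le(1-\lambda)q_k. \tag{2.8}$$

By continuity this holds for large $m$, so $m_k$ exists. By (2.2) and (2.3),

$$0<\lambda\alpha_kq_k\le\langle F(y^k),x^k-y^k\rangle=\|F(y^k)\|\,\|x^{k+1}-x^k\|, \tag{2.9}$$

where the inequalities show that $F(y^k)\neq0$, so that $x^{k+1}$ is defined. Now (2.4) gives (2.6). Consequently $\{x^k\}$ is bounded and $\sum_k\|x^{k+1}-x^k\|^2\le\|x^0-\bar x\|^2$, which proves (a).

(b) There is $c>0$ such that $(1-\rho_k)\mu_k\ge c\|F(x^k)\|$ for large $k$. Also, (2.1) gives $\|F(x^k)\|\le C\|d^k\|$ for large $k$, with $C:=C_1+2C_2$. These two bounds and (2.7) yield

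$$cC^{-2}\|F(x^k)\|^3\le c\|F(x^k)\|\|d^k\|^2\le q_k\le\|F(x^k)\|\|d^k\|. \tag{2.10}$$

As $q_k>0$, the last two inequalities give $\|d^k\|\le1/c$ for large $k$. So all the segments $[x^k,x^k+d^k]$ lie in one closed ball. On this ball $F$ is uniformly continuous, and $\|F\|\le M$ for some $M>0$.

Let $\varepsilon>0$. By uniform continuity and the boundedness of $\{d^k\}$, we can fix one $m$ for which the left side of (2.8) is at most $(1-\lambda)\varepsilon$ for all $k$. By (2.8) and (2.9),

$$q_k\ge\varepsilon\quad\Longrightarrow\quad\alpha_k\ge\beta^m\quad\text{and}\quad\|x^{k+1}-x^k\|\ge\lambda\beta^m\varepsilon/M. \tag{2.11}$$

By (a), this can occur for only finitely many $k$. Thus $q_k\to0$, and (2.10) gives $F(x^k)\to0$.

The bounded sequence $\{x^k\}$ has an accumulation point $\hat x$, and $F(\hat x)=0$ by continuity. By (2.6), the distances $\|x^k-\hat x\|$ are nonincreasing, so they tend to zero. ∎

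**Remark.** The proof also counts the iterations with a large residual. Suppose that the two bounds preceding (2.10) hold for all $k$. Fix a solution $\bar x$, put $R:=\|x^0-\bar x\|$, and use the ball with centre $\bar x$ and radius $R+1/c$. Given $\delta>0$, put $\varepsilon:=cC^{-2}\delta^3$. Choose $m$ so that $\|F(u)-F(v)\|\le(1-\lambda)c\varepsilon$ for all $u,v$ in the ball with $\|u-v\|\le\beta^m/c$. Then (2.6), (2.10) and (2.11) show that $\|F(x^k)\|\ge\delta$ for at most

$$\left(\frac{RM}{\lambda\beta^m\varepsilon}\right)^2$$

indices $k$.

**Remark.** The hypotheses of (b) are needed only along an infinite set $K$ of indices. The same proof then gives $F(x^k)\to0$ along $K$, and one takes $\hat x$ to be an accumulation point along $K$.

This covers the more general rule mentioned in [6],

$$t_1(\|F(x^k)\|)\le\mu_k\le t_2(\|F(x^k)\|),$$

where $t_1,t_2$ are nondecreasing, $t_1(s)>0$ for $s>0$, and the assumptions on $G_k$ and $\rho_k$ are unchanged. Indeed, $S:=\sup_k\|F(x^k)\|$ is finite by (a). For $\delta>0$, the bounds on $\mu_k$ in (b) hold on $K=\{k:\|F(x^k)\|\ge\delta\}$ with $C_2=t_2(S)$ and $C_3=t_1(\delta)/S$. Hence this set is finite for every $\delta$. So $F(x^k)\to0$, and convergence follows as before.

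We next prove the local result of [6].

**Theorem 2.2** *Let $F$ be continuous and monotone, and let $F(\bar x)=0$. Assume that $F$ has a Lipschitz continuous Jacobian near $\bar x$ and that $\nabla F(\bar x)$ is nonsingular. Let Algorithm 2.1 generate an infinite sequence, with $G_k=\nabla F(x^k)$ for large $k$ and*

$$\mu_k\to0,\qquad\rho_k\to0,\qquad\|F(x^k)\|/\mu_k\to0. \tag{2.12}$$

*Then $\bar x$ is the only solution, and $x^k\to\bar x$ Q-superlinearly.*

*If, in addition, $\mu_k=\gamma_1\|F(x^k)\|^{1/2}$ and $\rho_k=\gamma_2\|F(x^k)\|^{1/2}$ for large $k$, where $\gamma_1,\gamma_2>0$, then $\|x^{k+1}-\bar x\|=O(\|x^k-\bar x\|^{3/2})$.*

**Proof.** Let $x'$ be any solution, and choose $h$ with $\nabla F(\bar x)h=x'-\bar x$. Divide the inequality $\langle F(\bar x+th),\bar x+th-x'\rangle\ge0$ by $t>0$ and let $t\to0$. This gives $-\|x'-\bar x\|^2\ge0$, so the solution is unique. Since $F(x^k)\to0$ by (2.12), the last paragraph of the proof of Theorem 2.1 shows that $x^k\to\bar x$.

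From here on, $k$ is large. By nonsingularity, each of $\|F(x)\|$ and $\|x-\bar x\|$ is at most a constant multiple of the other for $x$ near $\bar x$. Equation (2.1) reads $\nabla F(\bar x)d^k=-F(x^k)+o(\|d^k\|)$, so

$$\|d^k\|=O(\|F(x^k)\|)=O(\|x^k-\bar x\|). \tag{2.13}$$

Put $w^k:=d^k+\mu_k^{-1}F(x^k+d^k)$. By (2.1),

$$\mu_kw^k=F(x^k+d^k)-F(x^k)-\nabla F(x^k)d^k-e^k .$$

If $L$ is a Lipschitz constant of $\nabla F$ near $\bar x$, it follows that

$$\|w^k\|\le\eta_k\|d^k\|,\qquad\text{where }\ \eta_k:=\rho_k+L\|d^k\|/\mu_k .$$

By (2.12) and (2.13), $\eta_k\to0$. Once $\eta_k\le1-\lambda$, we have

$$-\langle F(x^k+d^k),d^k\rangle=\mu_k\langle d^k-w^k,d^k\rangle\ge(1-\eta_k)\mu_k\|d^k\|^2\ge\lambda q_k,$$

and so $y^k=x^k+d^k$.

Now (2.5) with $t=1/\mu_k$ gives $\|x^{k+1}-y^k\|\le\|w^k\|\le\eta_k\|d^k\|$. Since $y^k\to\bar x$ and $F(y^k)=\mu_k(w^k-d^k)$, we also have $\|y^k-\bar x\|=O(\|F(y^k)\|)=O(\mu_k\|d^k\|)$. Adding these two estimates and using (2.13), we obtain

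$$\|x^{k+1}-\bar x\|=O\!\left(\rho_k+\mu_k+\frac{\|F(x^k)\|}{\mu_k}\right)\|x^k-\bar x\| .$$

The expression in parentheses tends to zero by (2.12). For the special choice of $\mu_k$ and $\rho_k$, it is $O(\|F(x^k)\|^{1/2})=O(\|x^k-\bar x\|^{1/2})$. ∎

**Remark.** The parameters suggested in [6] are

$$\mu_k=\max\{C_3\|F(x^k)\|,\gamma_1\|F(x^k)\|^{1/2}\},\qquad\rho_k=\min\{1/2,\gamma_2\|F(x^k)\|^{1/2}\}.$$

For an infinite sequence with bounded $\{G_k\}$, they satisfy the hypotheses of Theorem 2.1(b), so $F(x^k)\to0$. They then meet all the conditions on $\mu_k$ and $\rho_k$ in Theorem 2.2.

## 3 CONCLUDING REMARKS

We have proved both convergence theorems of [6] under their original hypotheses. The global proof rests on the acceptance criterion (2.8). At a single iterate it shows that the linesearch is finite, and applied uniformly it shows that the residuals tend to zero. No limiting direction or limiting parameter is needed. The local proof rests on one estimate for the vector $w^k$, combined with the orthogonality of the projection step.
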